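\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Y}{\mathrm{Y}}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\hO}{\hat\Omega}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\toP}{\stackrel{\bbP}{\rightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\BF}{BF}
\DeclareMathOperator{\PR}{PR}

\begin{document}

\title[A short proof of graph selection consistency]{A Short Proof of Bayesian Graph Selection Consistency Under Model Misspecification}
\author{Claude}
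\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 62F15. Secondary: 62H22}
\keywords{Decomposable graph, deviance, hyper-inverse Wishart, selection consistency, triangulation}

\begin{abstract}
Bayesian analyses of Gaussian graphical models often admit only decomposable graphs, although the true graph need not be one. The main theorem of Niu, Pati and Mallick states that, with a hyper-inverse Wishart $g$-prior and $p=O(n^\alpha)$ variables, $\alpha<1/3$, the posterior concentrates on the true graph when that graph is decomposable and on its minimal triangulations otherwise. We give a short proof. It treats the log posterior as a penalized deviance and uses one probabilistic fact, a bound on the singular values of a Gaussian matrix. The proof extends to $\alpha<1/2$, needs no upper bound on the partial correlations, and shows that under misspecification the posterior selects triangulations with the fewest edges. One correction is necessary. Under misspecification the assumed bound on the number of edges must hold for a triangulation of the true graph, as the original proof tacitly requires. If it holds for the true graph alone, the original statement is false, and we prove a replacement with an optimal coefficient.
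\end{abstract}

\maketitle

\section{Introduction}

A Gaussian graphical model records the zeros of a precision matrix as the missing edges of a graph \cite{L}. For a decomposable graph, the hyper-inverse Wishart (HIW) prior \cite{DL} gives the marginal likelihood in closed form, so Bayesian structure learning is often confined to such graphs \cite{GG,CS}. The data need not respect this restriction, and one would like to know which graphs the posterior favors when they do not.

For a fixed number $p$ of variables, Fitch, Jones and Massam \cite{FJM} found that the posterior settles on minimal triangulations of the true graph. Niu, Pati and Mallick \cite{NPM} took up the case $p=O(n^\alpha)$, $\alpha<1/3$. Their main result is strong selection consistency: the posterior mass of the true graph tends to one if it is decomposable (their Theorem 4.3), and that of its minimal triangulations tends to one if it is not (their Theorem 5.2(3)).\footnote{All numbering in, and comments on, \cite{NPM} refer to the arXiv version.} They derive tail bounds for sample correlations from Hotelling's series, take union bounds over separators, enumerate the ways in which one edge can change a junction tree, and multiply the resulting Bayes factors along chains of graphs. Lee and Cao \cite{LC} allow $p\gg n$, but with a decomposable true graph, a different prior, and assumptions on partial correlations given all small conditioning sets. We know of no other proof for the misspecified Gaussian model with growing $p$.

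In this article we compare graphs directly. Up to an error $O(p^2\log n)$, the log posterior of a graph is its maximized log likelihood minus the prior's charge for its edges. Every triangulation of the true graph fits at least as well as the true precision matrix, which fits within $O(p^2)$ of the saturated model. A graph that omits a true edge fits no better than the complete graph with that edge removed. These observations prove the misspecified theorem, with no chains of graphs and no distribution theory for correlations. The well-specified theorem admits weaker priors, and for those we need one more step, the deletion of a single edge.

We prove the well-specified theorem of \cite{NPM} in full, under weaker hypotheses. The misspecified theorem cannot be proved exactly as printed, because it is false (Proposition \ref{prop}). Its statement bounds the number of edges of the true graph, whereas its proof applies that bound to a minimal triangulation. We prove it under the hypothesis that its proof uses, again on a wider range of parameters. Separately, we prove a version that bounds the true graph alone.

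Several ingredients have precedents. The split into underfitted and overfitted models is standard; see Foygel and Drton \cite{FD} for penalized likelihood on decomposable graphs. Lemma \ref{lem:event}(3) is a sample version of a divergence bound of Jog and Loh \cite{JL}. The one-edge Bayes factor in Lemma \ref{lem:edge} is known \cite{GG,NPM}, and we derive it by the M\"obius inversion used by Byrne and Dawid \cite{BD}. Bounding posterior mass by sending each bad model to a better neighbor is a device from \cite{YWJ,ZC}.

Notation and classical facts are collected in \S\ref{sec:prelim}, and the model is described in \S\ref{sec:model}. The results for decomposable and for general true graphs are stated in \S\ref{sec:well} and \S\ref{sec:mis}, and discussed in \S\ref{sec:disc}. Appendices \ref{app:event}--\ref{app:main} contain the whole proof of the main theorems. Appendix \ref{app:prop} concerns only the correction.

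\section{Preliminaries}\label{sec:prelim}

Let $V=\{1,\dots,p\}$. We write $\Sigma_A$ for the principal submatrix of $\Sigma$ indexed by $A\subset V$, and $\preceq$ for the positive semidefinite order. Empty determinants and products equal one. We abbreviate $S\cup\{i\}$ to $Si$ and $S\cup\{i,j\}$ to $Sij$. The relation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\subsection{Partial correlation}
Let $\Sigma$ be positive definite and let $i,j\notin S$ be distinct. The $2\times2$ Schur complement $M$ of $\Sigma_S$ in $\Sigma_{Sij}$ is characterized by
\begin{equation}\label{eq:schur}
x^TMx=\min\big\{y^T\Sigma_{Sij}\,y:\ (y_i,y_j)^T=x\big\}.
\end{equation}
The partial correlation is $\rho_{ij\mid S}=M_{12}/\sqrt{M_{11}M_{22}}$, so that
\begin{equation}\label{eq:det}
1-\rho_{ij\mid S}^2=\frac{\det\Sigma_{Sij}\,\det\Sigma_S}{\det\Sigma_{Si}\,\det\Sigma_{Sj}}.
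\end{equation}
For $S=V\setminus\{i,j\}$ it equals $-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$, where $\Omega=\Sigma^{-1}$. From now on $\rho$ refers to the true covariance matrix and $\hat\rho$ to the sample covariance matrix.

\subsection{Decomposable graphs and triangulations}
All graphs have vertex set $V$. We write $|G|$ for the number of edges of $G$, and $G\subset G'$ for inclusion of edge sets. A graph is \emph{decomposable} if it has no chordless cycle of length four or more. Its cliques (maximal complete sets) can then be ordered as $C_1,C_2,\dots$ so that, for $k\geq2$, the \emph{separator} $S_k=C_k\cap(C_1\cup\dots\cup C_{k-1})$ lies in an earlier clique \cite{L}. With $S_1=\emptyset$, the sets $C_k\setminus S_k$ partition $V$.

A \emph{triangulation} of $G$ is a decomposable graph containing $G$. It is \emph{minimal} if it contains no other triangulation of $G$. It is \emph{minimum} if it has the least possible number of edges, which we denote by $\mu(G)$. Minimum triangulations are minimal, and a decomposable graph is its own unique minimal triangulation. As in \cite{NPM}, we use the theorem of Rose, Tarjan and Lueker \cite{RTL}: \emph{every non-minimal triangulation of $G$ has an edge whose deletion leaves a triangulation of $G$.}

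\section{Bayesian hierarchical model}\label{sec:model}

The rows of the $n\times p$ matrix $\Y$ are independent $N_p(0,\Sigma_0)$ vectors, with $n>p$. Put $\Omega_0=\Sigma_0^{-1}$ and $\hS=\Y^T\Y/n$. The true graph $G_t$ joins $i\neq j$ when $(\Omega_0)_{ij}\neq0$.

\subsection{Prior and posterior}
The model is that of \cite{NPM}. Given a decomposable graph $G$, the covariance matrix has the HIW $g$-prior with $g=1/n$, namely $\mathrm{HIW}_G(b,\hS)$ with $b>0$ fixed. The marginal likelihood is \cite{DL,CS}
\begin{equation}\label{eq:ml}
f(\Y\mid G)=(2\pi)^{-np/2}\prod_k\frac{w(C_k)}{w(S_k)},
\end{equation}
where $w(\emptyset)=1$ and, for a set $A$ of size $s\geq1$,
\begin{equation}\label{eq:w}
w(A)=\frac{2^{ns/2}\,(\det\hS_A)^{(b+s-1)/2}}{\big[\det\{(n+1)\hS_A\}\big]^{(b+n+s-1)/2}}\ \prod_{d=0}^{s-1}\frac{\Gamma\{(b+n+d)/2\}}{\Gamma\{(b+d)/2\}}.
\end{equation}
The graph prior includes each edge independently with probability $q$, conditionally on decomposability. Thus $\pi(G)\propto e^{-L|G|}$ on decomposable graphs, where $L=\log\{(1-q)/q\}$. The Bayes factor and the posterior ratio are
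\[
\BF(G;G')=\frac{f(\Y\mid G)}{f(\Y\mid G')},\qquad
\PR(G;G')=\frac{\pi(G\mid\Y)}{\pi(G'\mid\Y)}=e^{-L(|G|-|G'|)}\BF(G;G').
\]

\subsection{Deviance}
For a positive definite matrix $K$, let
\[
D(K)=\tr(K\hS)-\log\det(K\hS)-p.
\]
This is the sum of $x-1-\log x$ over the eigenvalues $x$ of $K\hS$, so $D(K)\geq0$. Let $\Delta(G)$ be the minimum of $D(K)$ over those $K$ whose off-diagonal entries vanish outside the edges of $G$. Then $n\Delta(G)$ is the usual deviance of $G$, and adding edges can only decrease it. For decomposable $G$, the explicit maximum likelihood estimator \cite[\S5.3]{L} gives
\begin{equation}\label{eq:dev}
\Delta(G)=\sum_k\log\frac{\det\hS_{C_k}}{\det\hS_{S_k}}-\log\det\hS.
\end{equation}

\section{Results in the well-specified case}\label{sec:well}

The quantities $p$, $\Sigma_0$ and $q$ may depend on $n$, while the exponents below are fixed. Let $\rho_L$ be the least value of $|\rho_{ij\mid V\setminus\{i,j\}}|$ over the edges of $G_t$, or $1$ if there are none.

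\begin{assumption}\label{as:dim}{\normalfont(Dimension).}
$p\lesssim n^\alpha$, where $\alpha>0$.
\end{assumption}

\begin{assumption}\label{as:rho}{\normalfont(Edge strength).}
$\rho_L\gtrsim n^{-\lambda}$, where $\lambda\geq0$ and $\alpha+\lambda<1/2$.
\end{assumption}

\begin{assumption}\label{as:prior}{\normalfont(Prior cost of an edge).}
$L>0$ and $L\asymp n^\gamma$.
\end{assumption}

\begin{theorem}\label{thm:well}{\normalfont(Strong selection consistency).}
Let $G_t$ be decomposable, with $|G_t|\lesssim n^\sigma$. If Assumptions \ref{as:dim}--\ref{as:prior} hold and
\begin{equation}\label{eq:range}
\alpha<\gamma<1-\sigma-2\lambda,
\end{equation}
then $\pi(G_t\mid\Y)\toP1$ as $n\to\infty$.
\end{theorem}

This contains Theorem 4.3 of \cite{NPM}. That theorem assumes $q\asymp\exp(-C_qn^\gamma)$, which gives Assumption \ref{as:prior}, and $\lambda<(1-3\alpha)/2$, which gives $\alpha+\lambda<1/2$. It assumes \eqref{eq:range} as well. Its other conditions, namely $\lambda<\alpha$, $\gamma>1-4\alpha$ and an upper bound on the partial correlations, are not needed.

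\section{Results under model misspecification}\label{sec:mis}

Now let $G_t$ be arbitrary. Denote by $\cM_t$ the set of its minimal triangulations, and by $\cM_t^*\subset\cM_t$ the set of its minimum triangulations.

\begin{theorem}\label{thm:mis}{\normalfont(Concentration on minimal and minimum triangulations).}
Suppose that $\mu(G_t)\lesssim n^\sigma$, and that Assumptions \ref{as:dim}--\ref{as:prior} and \eqref{eq:range} hold.
\begin{enumerate}
\item We have $\pi(\cM_t\mid\Y)\toP1$. With probability tending to one, every posterior mode lies in $\cM_t$.
\item If also $\gamma>2\alpha$, then $\sum_{G\notin\cM_t^*}\PR(G;G_*)\toP0$ for any choice of $G_*\in\cM_t^*$, the sum being over decomposable graphs. In particular, $\pi(\cM_t^*\mid\Y)\toP1$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:well} is part (1) for decomposable $G_t$. Theorem 5.2(3) of \cite{NPM} requires, among other things, $3\alpha<\gamma<1-\sigma-2\lambda$. Its whole range of exponents therefore falls under the stronger part (2).

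The hypothesis printed in \cite{NPM} is $|G_t|\lesssim n^\sigma$. However, in case (1) of the proof given there, a prior term of order $|G_m|\,n^\gamma$, with $G_m\in\cM_t$, is treated as $O(n^{\sigma+\gamma})$. This step presupposes $\mu(G_t)\lesssim n^\sigma$. The two hypotheses agree whenever $G_t$ can be triangulated by adding $O(n^\sigma)$ edges. In general, the printed one supports a shorter range of $\gamma$.

\begin{proposition}\label{prop}{\normalfont(A bound on the true graph alone).}
\begin{enumerate}
\item Suppose that $|G_t|\lesssim n^\sigma$, that Assumptions \ref{as:dim}--\ref{as:prior} hold, and that
\[
2\alpha<\gamma<1-\tfrac32\sigma-2\lambda.
\]
Then $\pi(\cM_t^*\mid\Y)\toP1$.
\item There are precision matrices with $p\asymp n^{1/5}$, with $G_t$ non-decomposable and $|G_t|\leq4p$, and with $1/8\leq|\rho_{ij\mid V\setminus\{i,j\}}|\leq5/8$ on every edge, such that $\pi(\cM_t\mid\Y)\toP0$ whenever $q=\exp(-n^\gamma)$ and $\gamma>7/10$.
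\end{enumerate}
\end{proposition}

With $\alpha=\sigma=1/5$, $\lambda=0$ and $\gamma=3/4$, the example in part (2) meets every printed hypothesis of \cite[Theorem 5.2(3)]. Since $1-\frac32\cdot\frac15=\frac7{10}$, it also shows that the coefficient $\frac32$ in part (1) cannot be lowered.

\begin{remark}\label{rem}
Parts (1) and (2) of \cite[Theorem 5.2] are pairwise statements. The first says that any minimal triangulation dominates any decomposable graph outside $\cM_t$. The second says that Bayes factors between minimal triangulations with boundedly many added edges are stochastically bounded. Both can fail, because minimal triangulations can differ in size (\S\ref{app:pair}). Theorem \ref{thm:mis}(2) gives the first with ``minimum'' in place of ``minimal'', over its whole range of exponents. We neither use nor attempt to repair the second.
\end{remark}

\section{Discussion}\label{sec:disc}

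When $\gamma>2\alpha$, the prior cost of one edge exceeds every difference in log marginal likelihood between triangulations of $G_t$. The data then decide which graphs contain $G_t$, and the prior picks the smallest of them. This is why the misspecified theorem needs so little graph theory.

It was conjectured in \cite{NPM} that strong consistency under this prior might not extend beyond $\alpha<1/3$. Our conditions still force $\alpha<1/3$ in the densest case $\sigma=2\alpha$. But if $\mu(G_t)\lesssim p$ and $\rho_L$ stays away from zero, they allow every $\alpha<1/2$, with $\gamma=1/2$. We have not revisited the fixed-$p$ Bayes factor bounds of \cite{NPM}, nor its pairwise result for $\gamma\leq\alpha$.

\appendix

\section{Sample partial correlations and deviances}\label{app:event}

Throughout the appendices, Assumptions \ref{as:dim}--\ref{as:prior} hold and $n$ is large. Implied constants do not depend on the graphs being compared.

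All singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Apply this to $\Y\Sigma_0^{-1/2}$ with $t=n^{\alpha/2}$, and put $\epsilon=3(\sqrt p+t)/\sqrt n$. Then the event
\[
\cE=\big\{(1-\epsilon)\Sigma_0\preceq\hS\preceq(1+\epsilon)\Sigma_0\big\}
\]
has probability tending to one. Note that $n\epsilon^2\asymp n^\alpha$ and $\epsilon=o(\rho_L)$. The rest of the proof is deterministic.

\begin{lemma}\label{lem:event}{\normalfont(Uniform bounds).}
On $\cE$ we have
\begin{enumerate}
\item $|\hat\rho_{ij\mid S}-\rho_{ij\mid S}|\leq2\epsilon$ for all $i,j,S$;
\item $\Delta(G)\leq D(\Omega_0)\leq p\epsilon^2$ if $G\supset G_t$;
\item $\Delta(G)\geq\rho_L^2/2$ if $G\not\supset G_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{eq:schur}, the true and sample Schur complements satisfy $-\epsilon M\preceq\hat M-M\preceq\epsilon M$. Rescale the variables so that $M_{11}=M_{22}=1$ and $M_{12}=\rho$. Evaluating the quadratic forms at $(1,1)$ and $(1,-1)$ and subtracting gives $|\hat M_{12}-\rho|\leq\epsilon$. Both diagonal entries of $\hat M$ lie in $[1-\epsilon,1+\epsilon]$, so $|\hat M_{12}-\hat\rho|=|\hat\rho|\,|(\hat M_{11}\hat M_{22})^{1/2}-1|\leq\epsilon$.

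(2) The matrix $\Omega_0$ is admissible in the minimum defining $\Delta(G)$. The eigenvalues of $\Omega_0\hS$ lie in $[1-\epsilon,1+\epsilon]$, and $x-1-\log x\leq(x-1)^2$ for $x\geq1/2$.

(3) Suppose that $G$ omits the true edge $ij$, and let $S=V\setminus\{i,j\}$. Then $G$ is contained in the decomposable graph with cliques $Si$ and $Sj$. By \eqref{eq:dev} for that graph, \eqref{eq:det} and part (1),
\[
\Delta(G)\geq-\log(1-\hat\rho_{ij\mid S}^2)\geq(\rho_L-2\epsilon)^2\geq\rho_L^2/2.\qedhere
\]
\end{proof}

\section{Bayes factors}\label{app:bf}

Collecting powers in \eqref{eq:w} gives
\begin{equation}\label{eq:wa}
w(A)=(\det\hS_A)^{-n/2}\prod_{d=0}^{|A|-1}a_d,\qquad
a_d=\frac{2^{n/2}\,\Gamma\{(b+n+d)/2\}}{(n+1)^{d+(b+n)/2}\,\Gamma\{(b+d)/2\}}.
\end{equation}
The function $r(x)=\Gamma(x+\frac12)/\Gamma(x)$ increases, by log-convexity of $\Gamma$. Hence $r(x)/x=1/r(x+\frac12)$ decreases. Therefore, for every $d\geq0$,
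\begin{equation}\label{eq:a}
\frac1{n+1}\leq\frac{a_{d+1}}{a_d}=\frac{r\{(b+n+d)/2\}}{(n+1)\,r\{(b+d)/2\}}\leq\frac{1+n/b}{n+1}\leq n+1.
\end{equation}

\begin{lemma}\label{lem:bic}{\normalfont(The log posterior as a penalized deviance).}
For all decomposable $G$ and $G'$,
\[
\log\PR(G;G')\leq\frac n2\{\Delta(G')-\Delta(G)\}+L(|G'|-|G|)+p^2\log(n+1).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ml}, \eqref{eq:dev} and \eqref{eq:wa}, up to a factor that does not depend on $G$,
\begin{equation}\label{eq:fG}
f(\Y\mid G)\propto e^{-n\Delta(G)/2}\prod_k\ \prod_{d=|S_k|}^{|C_k|-1}a_d.
\end{equation}
The double product has exactly $p$ factors, each with $d<p$. By \eqref{eq:a}, any two such factors have ratio at most $(n+1)^p$.
\end{proof}

The next lemma is needed only when $\gamma\leq2\alpha$.

\begin{lemma}\label{lem:edge}{\normalfont(Deleting one edge).}
Let $e=ij$ be an edge of $G$ such that $G$ and $G-e$ are decomposable. Let $S$ be the set of common neighbors of $i$ and $j$. Then $S$ separates $i$ from $j$ in $G-e$, and
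\[
\BF(G;G-e)=\frac{a_{|S|+1}}{a_{|S|}}\,(1-\hat\rho_{ij\mid S}^2)^{-n/2}.
\]
\end{lemma}

\begin{proof}
A shortest path from $i$ to $j$ in $G-e$ avoiding $S$ would have at least three edges, and with $e$ it would form a chordless cycle of $G$. So there is no such path. Also, $S$ is complete, since two non-adjacent vertices of $S$ would form with $i$ and $j$ a chordless $4$-cycle of $G-e$.

By M\"obius inversion, write $\log w(A)=\sum_{B\subset A}\psi(B)$, where $\psi(\emptyset)=0$. A nonempty complete set $B$ lies in exactly one more clique than it does separators. Indeed, if $C_k$ is the first clique containing $B$, then $B\not\subset S_l$ for $l\leq k$, while for $l>k$ we have $B\subset S_l$ if and only if $B\subset C_l$. Hence the logarithm of the product in \eqref{eq:ml} is the sum of $\psi(B)$ over all complete sets $B$. Deleting $e$ removes the terms with $\{i,j\}\subset B\subset Sij$. By inclusion--exclusion,
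\[
\BF(G;G-e)=\frac{w(Sij)\,w(S)}{w(Si)\,w(Sj)}.
\]
Now apply \eqref{eq:wa} and \eqref{eq:det}.
\end{proof}

\section{Proof of Theorems \ref{thm:well} and \ref{thm:mis}}\label{app:main}

It suffices to prove Theorem \ref{thm:mis}. We work on $\cE$ and fix $G_*\in\cM_t^*$. Lemma \ref{lem:event}(2) gives $n\Delta(G_*)\lesssim n^{2\alpha}$. Thus, by Lemma \ref{lem:bic}, every decomposable $G$ satisfies
\begin{equation}\label{eq:master}
\log\big\{2^{p^2}\PR(G;G_*)\big\}\leq-\frac n2\Delta(G)+L\{\mu(G_t)-|G|\}+O(n^{2\alpha}\log n).
\end{equation}
There are fewer than $2^{p^2}$ graphs. So if the right side tends to $-\infty$ uniformly over a class of graphs, then the sum of $\PR(G;G_*)$ over that class tends to zero, and so does its posterior mass.

\smallskip
\noindent\textbf{Step 1: graphs that omit a true edge.}
By Lemma \ref{lem:event}(3), the right side of \eqref{eq:master} is at most
\[
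-n\rho_L^2/4+O(n^{\sigma+\gamma})+O(n^{2\alpha}\log n).
\]
This tends to $-\infty$, because $1-2\lambda>\max\{\sigma+\gamma,2\alpha\}$.

\smallskip
\noindent\textbf{Step 2: triangulations that are not minimum, when $\gamma>2\alpha$.}
Here $|G|\geq\mu(G_t)+1$ and $\Delta(G)\geq0$. The right side of \eqref{eq:master} is at most $-L+O(n^{2\alpha}\log n)$, which tends to $-\infty$. Steps 1 and 2 prove part (2), and with it part (1) when $\gamma>2\alpha$.

\smallskip
\noindent\textbf{Step 3: triangulations that are not minimal, when $\gamma>\alpha$.}
For each such $G$, choose by \cite{RTL} an edge $e=ij$ for which $G-e$ is still a triangulation of $G_t$. The set $S$ of Lemma \ref{lem:edge} separates $i$ from $j$ in $G-e$, and hence in $G_t$. The global Markov property gives $\rho_{ij\mid S}=0$, so $|\hat\rho_{ij\mid S}|\leq2\epsilon$. By Lemma \ref{lem:edge} and \eqref{eq:a},
\[
\PR(G;G-e)\leq(n+1)e^{-L}(1-4\epsilon^2)^{-n/2}\leq(n+1)e^{-L+4n\epsilon^2}=:\eta.
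\]
A given graph arises as $G-e$ from at most $p^2$ graphs $G$. Summing $\pi(G\mid\Y)\leq\eta\,\pi(G-e\mid\Y)$ therefore bounds the posterior mass of the non-minimal triangulations by $p^2\eta$. This tends to zero, because $L\asymp n^\gamma$ and $n\epsilon^2\asymp n^\alpha$.

Steps 1 and 3 give $\pi(\cM_t\mid\Y)\to1$ on $\cE$. They also show that every graph outside $\cM_t$ is less probable than some other graph, so it is not a mode. Since $\bbP(\cE)\to1$, part (1) follows. \qed

\section{The corrections}\label{app:prop}

\subsection{Proof of Proposition \ref{prop}(1)}
Step 2 did not use the bound on $\mu(G_t)$, so only Step 1 must be redone. We work on $\cE$. Let $m=|G_t|$, and let $G\not\supset G_t$ be decomposable. Take a maximal matching $F$ among the true edges that $G$ omits, and let $k=|F|\geq1$.

Let $W$ be the set of non-isolated vertices of $G_t$, so that $|W|\leq2m$. Keep only those edges of $G$ that lie within $W$, and join each endpoint of $F$ to all other vertices of $W$. This creates no chordless cycle, and the result contains $G_t$ because $F$ is maximal. Hence $\mu(G_t)-|G|\leq4km$.

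Call two edges of $F$ adjacent if a true edge joins them. There are $l\leq m-k$ adjacent pairs. By Tur\'an's theorem, a graph with $k$ vertices and $l$ edges has an independent set of size at least $k^2/(k+2l)$. So $F$ has a subset $F'$ without adjacent pairs, of size $\nu\geq\max\{1,k^2/(2m)\}\geq k/\sqrt{2m}$. Consequently,
\begin{equation}\label{eq:cost}
\mu(G_t)-|G|\leq6m^{3/2}\nu.
\end{equation}

We bound $\Delta(G)$ from below by the duality of covariance selection \cite{D}. Rescale the variables so that $\Omega_0$ has unit diagonal, and put $\hO=\hS^{-1}$. On $\cE$ we have $\Omega_0/(1+\epsilon)\preceq\hO\preceq\Omega_0/(1-\epsilon)$. Let $B$ be the set of endpoints of $F'$. The matrix $(\Omega_0)_B$ is block diagonal with $2\times2$ blocks, so $\hO_B$ has spectral norm at most $2/(1-\epsilon)\leq3$. For $ij\in F'$, Lemma \ref{lem:event}(1) gives $|\hO_{ij}|\geq(\rho_L-2\epsilon)/(1+\epsilon)\geq\rho_L/2$.

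Let $\tau=\rho_L/36$. Define $Z_{ij}=Z_{ji}=\tau\operatorname{sign}\hO_{ij}$ for $ij\in F'$, and let all other entries of $Z$ vanish. The matrix $\hO Z$ has trace at least $\nu\tau\rho_L$. Its nonzero eigenvalues are the $2\nu$ eigenvalues of $\hO_BZ_B$, which are real and at most $3\tau<1/2$ in modulus. In particular, $\hS+Z$ is positive definite. Every $K$ admissible for $G$ has $\tr(KZ)=0$, so
\[
\tr(K\hS)-p=\tr\{K(\hS+Z)\}-p\geq\log\det\{K(\hS+Z)\}.
\]
Since $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$, it follows that
\[
\Delta(G)\geq\log\det(I+\hO Z)\geq\nu\tau\rho_L-18\nu\tau^2=\nu\rho_L^2/72.
\]
With \eqref{eq:cost}, the right side of \eqref{eq:master} is at most
\[
-\nu\big(n\rho_L^2/144-6Lm^{3/2}\big)+O(n^{2\alpha}\log n).
\]
This tends to $-\infty$ uniformly in $\nu\geq1$, because $1-2\lambda>\max\{\gamma+\frac32\sigma,2\alpha\}$. \qed

\subsection{Proof of Proposition \ref{prop}(2)}
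We construct a complete subgraph whose edges are cheap to omit but make triangulation expensive. That many edges can be cheap to omit was observed in \cite{JL}.

Let $p\asymp n^{1/5}$ be even. There are a constant $h>0$ and a $3$-regular graph $H$ on $V$ in which at least $h|A|$ edges leave every set $A$ with $|A|\leq p/2$ \cite{B}. Every decomposable graph on $V$ has a complete set $C$ whose removal leaves components of at most $p/2$ vertices \cite{GRE}. In a triangulation of $H$, all edges of $H$ that leave these components end in $C$. Thus $h(p-|C|)\leq3|C|$, and so $\mu(H)\gtrsim p^2$.

Build $H$ from the empty graph in at most $2\sqrt p$ batches of at most $\sqrt p$ edges. Some batch raises $\mu$ by at least $cp^{3/2}$, where $c>0$ is a constant. Let $H'$ be the graph just before that batch, and let $J$ be its adjacency matrix. Let $u$ be the indicator vector of the set $U$ of endpoints of the batch, so that $|U|\leq2\sqrt p$. Put
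\[
K=I+J/4\succeq I/4,\qquad\Omega_0=K+uu^T.
\]
Then $G_t$ is $H'$ with $U$ made complete. Hence $|G_t|\leq4p$. Since $G_t$ contains the batch and $\mu$ is monotone, $\mu(G_t)\geq\mu(H')+cp^{3/2}$. In particular, $G_t$ is not decomposable. The partial correlations on its edges have modulus $1/(4\sqrt2)$, $1/4$, $1/2$ or $5/8$.

Let $G'$ be a minimum triangulation of $H'$. On $\cE$,
\[
\Delta(G')\leq D(K)=D(\Omega_0)-u^T\hS u+\log(1+u^TK^{-1}u)\leq p\epsilon^2+\log(1+8\sqrt p).
\]
By Lemma \ref{lem:bic}, every triangulation $G$ of $G_t$ satisfies
\[
\log\big\{2^{p^2}\PR(G;G')\big\}\leq O(n\log n)-cLp^{3/2}.
\]
As $Lp^{3/2}\asymp n^{\gamma+3/10}$ and $\gamma>7/10$, the right side tends to $-\infty$. The total posterior mass of all triangulations of $G_t$ therefore tends to zero. \qed

\subsection{The example for Remark \ref{rem}}\label{app:pair}
Let $G_t$ consist of the complete bipartite graph $K_{2,4}$, with a fixed precision matrix, together with isolated vertices. The isolated vertices cancel from the ratios below, so we may take $p=6$. Completing the side of size two gives a minimal triangulation $G_1$ with $9$ edges. Completing the side of size four gives a minimal triangulation $G_2$ with $14$ edges. Adding one edge to $G_1$ gives a non-minimal triangulation $G_3$ with $10$ edges.

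For these graphs, $0\leq n\Delta(G_i)\leq nD(\Omega_0)=O_{\bbP}(1)$ by the central limit theorem. The indices $d$ in \eqref{eq:fG} sum to $|G|$, and $a_{d+1}/a_d\asymp n^{-1/2}$ for fixed $d$ by Stirling's formula. Hence $\log\BF(G_1;G_2)=\frac52\log n+O_{\bbP}(1)$ and $\log\PR(G_3;G_2)=4L+2\log n+O_{\bbP}(1)$. Both tend to infinity in probability.

\end{document}
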